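\documentclass[11pt]{amsart}
\usepackage{amsfonts,amssymb,amsmath}

\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{remark}{\bf Remark}[section]
\newtheorem{lemma}{\bf Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\sat}{\operatorname{sat}}

\title[Risk-sensitive control in heavy traffic]
{Risk-sensitive control of generalized Jackson networks in heavy traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider generalized Jackson networks in heavy traffic whose rates are controlled on the diffusion scale, with finite variances, a nondegenerate limiting covariance and a bounded, uniformly continuous running cost. When the interarrival and service times have an exponential moment, we prove that the optimal ergodic risk-sensitive cost converges to that of a controlled reflected diffusion in the orthant. No stability or near monotonicity assumption is used. For nondecreasing near monotone costs, and rates which depend on the state only through the control, convergence holds if and only if the service times have an exponential moment.
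\end{abstract}

\maketitle

\section{Introduction and Problem Description}

In this paper we determine when the risk-sensitive control problem for a reflected diffusion in the orthant is the limit of the same problem for a queueing network. Gauttam, Suresh Kumar and Pal \cite{GKP} study the diffusion problem, for a continuous field of reflection, under a near monotone cost and a recurrence assumption; see also \cite{Pr}, and \cite{AB} for diffusions without reflection. Such models are motivated by networks in heavy traffic, but the limit theorem of Reiman \cite{Re} does not justify their use. The ergodic risk-sensitive cost is decided by events whose probability is exponentially small in the time horizon, and the horizon tends to infinity first.

We treat single class open networks with renewal arrivals and services, controlled rates and a bounded running cost, under the standing assumptions (A1) and (A2) below. The results are the following.
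\begin{itemize}
\item If the interarrival and service times have an exponential moment, every control for either model can be matched by a control for the other. The error in cost per unit time vanishes in heavy traffic, uniformly over horizons $T\ge1$. In particular the optimal ergodic costs converge. Neither model is assumed to be stable or stabilizable.
\item Under the same moment condition, any optimal stationary Markov relaxed control for the diffusion becomes asymptotically optimal for the network after local averaging.
\item If one service time has no exponential moment, convergence fails for every near monotone cost.
\item Suppose the cost is nondecreasing in the queue lengths and the rates depend on the state only through the control. Then an exponential moment for the service times suffices. For general costs the condition on the interarrival times cannot be dropped.
\end{itemize}

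For uncontrolled stable networks, the heavy traffic and long time limits were interchanged by Gamarnik and Zeevi \cite{GZ} and by Budhiraja and Lee \cite{BL}. Budhiraja, Ghosh and Lee \cite{BGL} treat rate control with the risk neutral ergodic cost, under a stability condition. The closest risk-sensitive result is that of Anugu and Pang \cite{AP}, for Markovian many-server queues with abandonment. There all times are exponential, abandonment provides stability, and the limit has no boundary. Risk-sensitive costs on the large and moderate deviation scales lead instead to deterministic games, see \cite{ADS,AS}. We know of no earlier limit theorem for the ergodic risk-sensitive value of a generalized Jackson network.

We use neither the HJB equation nor a Lyapunov condition. We add to the diffusion a drift which makes it follow the network for all time, and show that removing this drift costs little per unit time. Coupling by a feedback drift and Girsanov's theorem is a known device in the ergodic theory of Markov processes, see \cite{HMS}. Comparing risk-sensitive costs through H\"older's inequality is the idea behind the R\'enyi bounds of \cite{ACD}.

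The rest of Section 1 describes the two models and proves two facts about reflection. In Section 2 we couple the noise of the network with a Wiener process. In Section 3 we prove our first main result, Theorem \ref{main}. Section 4 deals with stationary Markov controls. In the final section we prove the second main result, Theorem \ref{sharp}, on the necessity of the moment conditions.

\subsection{The controlled network}
Let $\overline D=[0,\infty)^d$ and let $U$ be a compact metric space. There are $d$ single server stations. The routing matrix $(p_{ij})$ is substochastic with spectral radius less than one, and $R=I-(p_{ij})^{\top}$. Each station has a \emph{service clock}, and some stations also have an \emph{arrival clock}.

A clock $c$ has a \emph{stack}, consisting of i.i.d. positive \emph{lifetimes} $\xi^c_1,\xi^c_2,\dots$ and i.i.d. \emph{marks} $\eta^c_1,\eta^c_2,\dots$. All these sequences are independent. For the arrival clock of station $i$ the mark is $e_i$. For its service clock the mark is $e_j-e_i$ with probability $p_{ij}$, and $-e_i$ with the remaining probability. Thus $m_c:=E\eta^c_1$ is $e_i$ in the first case and $-Re_i$ in the second. Set
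\[
N^c(s)=\max\{k\ge0:\xi^c_1+\dots+\xi^c_k\le s\},\qquad S^c(s)=\sum_{k\le N^c(s)}\eta^c_k .
\]

In the $n$th network, the vector of queue lengths divided by $\sqrt n$ is
\[
Z_t=z+n^{-1/2}\sum_c S^c(\tau^c_t),\qquad z\in n^{-1/2}\mathbb Z^d_+ .
\]
The \emph{internal time} $\tau^c$ starts at $0$ and grows at the speed
\begin{equation}\label{speed}
n\lambda_c+\sqrt n\,g_c(Z_t,u_t),
\end{equation}
except that a service clock stands still while its station is empty. An \emph{event} is the end of a lifetime. A \emph{policy} gives $u_t\in U$ as a Borel function of $t$, of the times, clocks and marks of the events before $t$, and of a random variable independent of the stacks. The process is then constructed from one event to the next.

Let $r:\overline D\times U\to\mathbb R$ be the running cost. The following two assumptions are in force throughout.

\medskip
\noindent{\bf (A1)} The lifetimes have mean one and finite variance, $\lambda_c>0$, and $\sum_c\lambda_cm_c=0$. The matrix
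\[
a=\sum_c\lambda_ca_c,\qquad a_c={\rm Cov}(\eta^c_1)+{\rm Var}(\xi^c_1)\,m_cm_c^{\top},
\]
is positive definite.

\noindent{\bf (A2)} The functions $g_c$ and $r$ are bounded and continuous. They are uniformly continuous in $x$, uniformly in $u$.

\medskip
The equality in (A1) is the heavy traffic condition. Since $R$ is invertible, $a$ is positive definite whenever no service time is deterministic. We always take $n$ so large that (\ref{speed}) lies in $[n\lambda_c/2,\,2n\lambda_c]$. The next two assumptions are made only where stated.

\medskip
\noindent{\bf (A3)} For some $\gamma>0$, $Ee^{\gamma\xi^c_1}<\infty$ for every service clock $c$.

\noindent{\bf (A4)} For some $\gamma>0$, $Ee^{\gamma\xi^c_1}<\infty$ for every arrival clock $c$.

\subsection{The diffusion model}
Set $b=\sum_cm_cg_c$ and $\sigma=a^{1/2}$. The limiting dynamics is
\begin{equation}\label{state}
dX_t=b(X_t,v_t)\,dt+\sigma\,dW_t+R\,dY_t,\qquad X_0=x\in\overline D .
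\end{equation}
Here $X$ is $\overline D$-valued, and $Y^i$ is continuous, nondecreasing, starts at $0$ and increases only when $X^i=0$. An \emph{admissible control} is a filtered probability space carrying a Wiener process $W$, a progressively measurable $U$-valued process $v$ and an adapted solution of (\ref{state}). We denote it by $v$. By Girsanov's theorem, each Borel map $v:\overline D\to U$ defines an admissible control with $v_t=v(X_t)$, unique in law. It is called a stationary Markov control.

\subsection{Discounted and ergodic cost criteria}
Fix $\theta>0$. A \emph{weight} is an integrable nonincreasing function $w:[0,\infty)\to[0,1]$. Set
\[
J^v(w,x)=\frac1\theta\ln E\Big[e^{\theta\int_0^\infty w(t)r(X_t,v_t)dt}\Big].
\]
The finite horizon value $V_T(x)$ and the discounted value $\phi_\alpha(x)$ are the infima of $J^v(w,x)$ over $v$, for $w=1_{[0,T]}$ and $w(t)=e^{-\alpha t}$ respectively. The ergodic cost and value are
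\[
\rho^v(x)=\limsup_{T\to\infty}\frac1TJ^v(1_{[0,T]},x),\qquad \beta(x)=\inf_v\rho^v(x).
\]
For the $n$th network we define $J^u_n(w,z)$, $V_{n,T}(z)$, $\phi_{n,\alpha}(z)$, $\rho^u_n(z)$ and $\beta_n(z)$ in the same way, with $(Z,u)$ in place of $(X,v)$. As in \cite{GKP}, the cost is \emph{near monotone} if
\begin{equation}\label{nm}
r_\infty:=\liminf_{|y|\to\infty}\min_{u\in U}r(y,u)>\beta(x).
\end{equation}

\begin{remark}
Bounded costs are the natural class here. A large constant drift sends $X$ to infinity under every control, and has relative entropy $O(T)$ on $[0,T]$. So a nonnegative cost with $r_\infty=\infty$ would give $\beta=\infty$.
\end{remark}

\subsection{Properties of the reflection map}
We write $|x|=\sum_i|x_i|$ and $\osc_{[s,t]}f=\sup_{s\le s'\le t}|f_{s'}-f_s|$. Let $\psi$ be a c\`adl\`ag path with $\psi_0\in\overline D$. There is a unique nondecreasing path $y$ with $y_0=0$ such that $\Gamma\psi:=\psi+Ry$ stays in $\overline D$ and $dy^i$ is carried by $\{(\Gamma\psi)^i=0\}$. The maps $\psi\mapsto\Gamma\psi$ and $\psi\mapsto y$ are Lipschitz for the supremum norm on $[0,T]$, with a constant $L$ independent of $T$. See \cite{HR} and \cite[Section 14.2]{Wh}. Restarting at time $s$ and comparing with a constant path, we get
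\begin{equation}\label{osc}
\osc_{[s,t]}\Gamma\psi\le L\osc_{[s,t]}\psi,\qquad |y_t-y_s|\le L\osc_{[s,t]}\psi .
\end{equation}

Define $\sat:\mathbb R^d\to\mathbb R^d$ by $\sat(x)_i=\max(-1,\min(x_i,1))$. The first lemma takes the place of stability. It rests on the $\ell^1$ contraction property of $\Gamma$, for which see \cite{KW}.

\begin{lemma}\label{track}
Let $Z=\Gamma\psi$ and $X=\Gamma\psi'$, where $\psi'$ is continuous and
\[
\psi_t-\psi'_t=Z_0-X_0-\int_0^t\sat(Z_s-X_s)\,ds+e_t .
\]
Then for every positive integer $T$,
\[
\int_0^T\big(|Z_t-X_t|\wedge1\big)\,dt\le|Z_0-X_0|+3L\sum_{k=0}^{T-1}\osc_{[k,k+1]}e .
\]
\end{lemma}

\begin{proof}
Fix $k$ and put $\epsilon=L\osc_{[k,k+1]}e$. On $[k,k+1]$ let $Z^\circ$ be the reflection of the continuous path
\[
Z_k+\psi'_t-\psi'_k-\int_k^t\sat(Z_s-X_s)\,ds .
\]
Then $|Z-Z^\circ|\le\epsilon$. The path $\Delta=Z^\circ-X$ is continuous and of bounded variation, with
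\[
d\Delta=-\sat(Z-X)\,dt+R\,d\mu,\qquad d\mu=dy^\circ-dy,
\]
where $y^\circ$ and $y$ are the pushing terms of $Z^\circ$ and $X$.

Let $s_i={\rm sgn}\,\Delta^i$ where $\Delta^i\ne0$. Where $\Delta^i=0$, let $s_i=-1$ on the positive set of a Hahn decomposition of $d\mu^i$, and $s_i=1$ elsewhere. The measure $d\Delta^i$ vanishes on $\{\Delta^i=0\}$, so $d|\Delta|=s\cdot d\Delta$.

The positive part of $d\mu^i$ is carried by $\{Z^{\circ i}=0\}\subset\{\Delta^i\le0\}$, and hence by $\{s_i=-1\}$. Likewise its negative part is carried by $\{s_i=1\}$. Therefore
\[
s\cdot R\,d\mu=\sum_i\Big(s_i-\sum_jp_{ij}s_j\Big)d\mu^i\le0 .
\]
Also $s\cdot\sat(Z-X)\ge|\sat(\Delta)|-\epsilon\ge(|\Delta|\wedge1)-\epsilon$. Integrating, and replacing $Z^\circ$ by $Z$, we obtain
\[
|Z_{k+1}-X_{k+1}|+\int_k^{k+1}\big(|Z_t-X_t|\wedge1\big)\,dt\le|Z_k-X_k|+3\epsilon .
\]
Summing over $k$ completes the proof.
\end{proof}

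\begin{lemma}\label{layer}
There is a constant $C$ such that for every admissible control, $k\ge0$ and $\kappa>0$,
\[
E\Big[\int_k^{k+1}1_{\{\min_iX^i_t\le\kappa\}}dt\,\Big|\,\mathcal F_k\Big]\le C\kappa .
\]
\end{lemma}

\begin{proof}
Take $f\in C^2[0,\infty)$ with $0\le f'\le2\kappa$ and $f''\ge1_{[0,\kappa]}$. By It\^o's formula, the conditional expectation of $\frac12a_{ii}\int_k^{k+1}f''(X^i_t)dt$ is at most that of $C\kappa(1+|X_{k+1}-X_k|+|Y_{k+1}-Y_k|)$. Now use (\ref{osc}) and sum over $i$.
\end{proof}

\subsection{Notations}
The Euclidean norm is $\|\cdot\|$. Constants $C$ depend only on the data of the problem and on their subscripts. They never depend on $n$, the horizon, the initial states or the controls. The symbol $o(1)$ refers to $n\to\infty$, and is uniform in the horizon, the initial states and the controls.

If $F$ is bounded, $H\ge0$ and $q>1$, then
\begin{equation}\label{holder}
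\ln E[e^FH]\le\ln E[e^F]+\frac2q\|F\|_\infty+\frac1q\ln E[H^q].
\end{equation}
This follows from H\"older's inequality and the bound $e^{pF}\le e^Fe^{(p-1)\|F\|_\infty}$, where $1/p+1/q=1$.

\section{Analysis of the Network Noise}

We first separate off the long lifetimes. Set
\[
\epsilon_n=\max_cE[(\xi^c_1)^2;\,\xi^c_1>n^{1/4}],\qquad \ell_n=\max(n^{1/4},\sqrt n\,\epsilon_n^{1/4}).
\]
Since $\epsilon_n\to0$, we have for every clock
\begin{equation}\label{ell}
\ell_n/\sqrt n\to0,\qquad nP(\xi^c_1>\ell_n)\to0,\qquad \sqrt n\,E[\xi^c_1;\,\xi^c_1>\ell_n]\to0 .
\end{equation}
A stack is \emph{in overtime} when its current lifetime has already used more than $\ell_n$ units of internal time. A \emph{cut} stack is one whose lifetimes are conditioned to be at most $\ell_n$. We treat three systems together. The last two are needed only in Section 5.

\begin{itemize}
\item[(S1)] The $n$th network.
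\item[(S2)] The $n$th network with all its stacks cut.
\item[(S3)] The $n$th network with phantom customers added. This is defined only when the $g_c$ do not depend on $x$. Each arrival clock gets a second, cut stack, which creates phantoms and runs exactly while the real stack is in overtime. Each service clock gets a second stack with the law of the first, which moves phantoms and runs exactly while the station holds phantoms but no real customer. The new stacks are independent and run at the speed (\ref{speed}). There are no phantoms initially. The state $Z$ counts all customers, and a policy sees all events.
\end{itemize}
We call a system \emph{tame} in each of the following cases: (S1) under (A3) and (A4); (S2); and (S3) under (A3).

For a stack $s$ of the clock $c$, let $\tilde\tau^s$ be its internal time with the overtime removed. In all three systems
\begin{equation}\label{effort}
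\int_0^t\big(n\lambda_c+\sqrt n\,g_c(Z,u)\big)\,dt'=\sum_{s\in c}\tilde\tau^s_t+G^c_t+I^c_t .
\end{equation}
Here $I^c$ is the part of the integral accumulated while the station is empty, and is zero for an arrival clock. The term $G^c$ is the total overtime of the stacks of $c$. The exception is an arrival clock in (S3), where $G^c=0$ because the phantom stack takes up the overtime. Put $G=\sum_cG^c$ and
\[
\tilde M=n^{-1/2}\sum_c\sum_{s\in c}\big(S^s(\tau^s)-m_c\tilde\tau^s\big),\qquad M=\tilde M-n^{-1/2}\sum_cm_cG^c .
\]
From (\ref{effort}) and (A1) we get
\begin{equation}\label{Z}
Z=\Gamma\Big(z+\int_0^\cdot b(Z_t,u_t)\,dt+M\Big),
\end{equation}
the pushing terms being $I^c/\sqrt n$. All these processes are determined by the past events and controls.

There is $\gamma_0>0$ such that $Ee^{-\xi}\le e^{-2\gamma_0}$ for large $n$, whenever $\xi$ is a lifetime of one of our stacks or its minimum with $\ell_n$. The corresponding renewal process satisfies
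\begin{equation}\label{renewal}
P(N(t)\ge k)\le e^{t-2\gamma_0k},\qquad \ln Ee^{\gamma(N(t)+1)}\le C\gamma(t+1),\quad 0\le\gamma\le\gamma_0 .
\end{equation}
The first bound is Chebyshev's inequality. It gives the second for $\gamma=\gamma_0$, and Jensen's inequality gives it for smaller $\gamma$.

\begin{lemma}\label{overtime}
In a tame system, for each $K>0$ and all $T\ge1$,
\[
\ln E\,e^{KG_T/\sqrt n}\le o(1)\,T .
\]
\end{lemma}

\begin{proof}
Only stacks with an exponential moment contribute to $G$. Such a stack contributes at most
\[
\Sigma=\sum_{k\le\bar N}(\xi_k-\ell_n)^+,\qquad \bar N=N(2n\lambda_cT)+1 ,
\]
and these bounds are independent for different stacks. Let $\gamma_n=\ln Ee^{2K(\xi_1-\ell_n)^+/\sqrt n}$. Since $\ell_n\ge n^{1/4}$, the exponential moment gives $n\gamma_n\to0$. As $\bar N$ is a stopping time for the lifetimes, $Ee^{2K\Sigma/\sqrt n-\gamma_n\bar N}\le1$. By the Cauchy--Schwarz inequality and (\ref{renewal}),
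\[
\ln Ee^{K\Sigma/\sqrt n}\le\tfrac12\ln Ee^{\gamma_n\bar N}\le Cn\gamma_nT .\qedhere
\]
\end{proof}

Fix $\delta>0$ with $1/\delta$ an integer, let $t_j=j\delta$, and call $[t_j,t_{j+1}]$ the $j$th block. Let $\vartheta_0,\vartheta_1,\dots$ be independent sequences of independent uniform variables, independent of the stacks. Let $\mathcal H_j$ be generated by $\vartheta_0,\dots,\vartheta_j$ and the events up to time $t_j$.

\begin{lemma}\label{block}
In any of the three systems, consider a policy whose randomization up to time $t_{j+1}$ uses only $\vartheta_0,\dots,\vartheta_j$. There are a Wiener process $W^{(j)}$ on $[0,\delta]$, independent of $\mathcal H_j$, and a random variable $\Theta_j\ge0$, both $\mathcal H_{j+1}$-measurable, such that
\[
\sup_{t\le\delta}|M_{t_j+t}-M_{t_j}-\sigma W^{(j)}_t|\le\Theta_j+C\,\frac{G_{t_{j+1}}-G_{t_j}}{\sqrt n}
\]
and, for each $K>0$ and uniformly in $j$,
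\[
E[e^{K\Theta_j}\,|\,\mathcal H_j]\le1+o(1).
\]
The construction involves the policy only up to time $t_{j+1}$, and leaves one coordinate of $\vartheta_{j+1}$ unused.
\end{lemma}

\begin{proof}
\emph{Step 1: fresh stacks.} For a multi-index $k=(k_s)$, let $\mathcal G_k$ be generated by $\vartheta_0,\dots,\vartheta_j$ and by the first $k_s+1$ lifetimes and the first $k_s$ marks of each stack $s$. Let $\nu(t)$ be the vector of the numbers of events up to time $t\le t_{j+1}$. The construction of the system from event to event shows that $\{\nu(t)=k\}\in\mathcal G_k$. Hence the pairs $(\eta^s_l,\xi^s_{l+1})$ with $l>\nu^s(t_j)$ have their original joint law and are independent of $\mathcal G_{\nu(t_j)}\supset\mathcal H_j$.

In Steps 2 and 3 we condition on $\mathcal G_{\nu(t_j)}$. From now on we measure time from $t_j$ and replace every process by its increment. For a stack $s\in c$, renumber the fresh pairs from $1$, and let $\tilde\xi^s_l$ be the minimum of $\ell_n$ and the lifetime in the $l$th pair. Let $\zeta^s_l$ be the mark in that pair minus $m_c\tilde\xi^s_l$. By (\ref{ell}),
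\begin{equation}\label{zeta}
|\zeta^s_l|\le C\ell_n,\qquad \sqrt n\,E\zeta^s_l\to0,\qquad {\rm Cov}(\zeta^s_l)\to a_c .
\end{equation}
Only the first and the last lifetime are used incompletely, so
\begin{equation}\label{ends}
\Big|\tilde\tau^s_t-\sum_{l\le\nu^s(t)}\tilde\xi^s_l\Big|\le\ell_n,\qquad
\Big|\tilde M_t-n^{-1/2}\sum_s\sum_{l\le\nu^s(t)}\zeta^s_l\Big|\le\frac{C\ell_n}{\sqrt n}.
\end{equation}
Moreover $\nu^s(\delta)\le\bar\nu^s$, where $\bar\nu^s$ is the first index at which the sum of the $\tilde\xi^s_l$ exceeds $2n\lambda_c$.

\emph{Step 2: exponential moments.} By (\ref{zeta}), every coordinate $\zeta$ of $\zeta^s_l$ satisfies $Ee^{\pm K\zeta/\sqrt n}\le1+C_K/n$. Put $A_k=n^{-1/2}\max_{l\le k}|\zeta^s_1+\dots+\zeta^s_l|$. Doob's inequality gives $Ee^{2KA_{in}}\le e^{C_Ki}$ for integers $i\ge1$. Thus
\[
Ee^{KA_{\bar\nu^s}}\le\sum_{i\ge1}e^{C_Ki/2}\,P\big(\bar\nu^s>(i-1)n\big)^{1/2}.
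\]
By (\ref{renewal}) the right side is bounded for large $n$. With (\ref{ends}), we conclude that for each $K$ and large $n$,
\begin{equation}\label{expM}
E\exp\big(K\sup_{t\le\delta}|\tilde M_t|\big)\le C_K .
\end{equation}

\emph{Step 3: filling in the missing noise.} Let $\Lambda^c=(G^c+I^c)/n\le2\lambda_c$. From $\vartheta_{j+1}$ construct independent Brownian motions $B^c$ with covariances $a_c$, and set
\[
M^\circ_t=\tilde M_t+\sum_cB^c(\Lambda^c_t).
\]
By (\ref{zeta}) and (\ref{ends}), $M^\circ$ differs from
\[
M'_t=n^{-1/2}\sum_s\sum_{l\le\nu^s(t)}(\zeta^s_l-E\zeta^s_l)+\sum_cB^c(\Lambda^c_t)
\]
by a process which tends to zero uniformly, in probability. Put
\[
Q_t=n^{-1}\sum_s\nu^s(t)\,{\rm Cov}(\zeta^s_1)+\sum_c\Lambda^c_t\,a_c .
\]
The $\nu(t)$ are increasing stopping times for $(\mathcal G_k)$ with moments of all orders, and the $B^c$ are independent of the system on this block. By optional sampling for martingales indexed by multi-indices \cite[Section 2.8]{EK}, both $M'$ and $M'M'^{\top}-Q$ are martingales. The jumps of $M'$ and of $Q$ are bounded by $o(1)$.

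By (\ref{ends}) and Kolmogorov's maximal inequality, $(\nu^s(t)-\tilde\tau^s_t)/n\to0$ in probability. So (\ref{effort}) gives $Q_t\to ta$ in probability. These are the hypotheses of the martingale central limit theorem \cite[Theorem 7.1.4]{EK}, and therefore $M^\circ$ converges in law to $\sigma W$. The argument applies along any sequence of policies, blocks and values of the conditioning outside null sets. Hence the convergence is uniform in these, and it also holds for the conditional law given $\mathcal H_j$.

\emph{Step 4: the coupling.} Couple the conditional law of $M^\circ$ given $\mathcal H_j$ with Wiener measure, so as to minimize the mean of $1\wedge\sup_{t\le\delta}|M^\circ_t-\sigma W_t|$. This cost is continuous on the product of the Skorokhod space and the space of continuous paths. So an optimal coupling can be chosen measurably in the marginals \cite[Corollary 5.22]{Vi}. By Step 3 the minimal cost is $o(1)$. With another coordinate of $\vartheta_{j+1}$, draw $W^{(j)}$ from this coupling given $M^\circ$. Its conditional law given $\mathcal H_j$ is Wiener measure.

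Let
\[
\Theta'=\sum_c\ \sup_{t\le2\lambda_c}\big(|B^c(t)|-n^{1/4}t\big),
\]
which decreases to $0$ as $n\to\infty$. By (\ref{osc}) and (\ref{Z}), $I^c_\delta\le C\sqrt n\,(1+\sup|\tilde M|)+CG_\delta$. It follows that
\[
|M^\circ_t-\tilde M_t|\le\Theta'+n^{1/4}\sum_c\Lambda^c_\delta\le\Theta'+Cn^{-1/4}(1+\sup|\tilde M|)+CG_\delta/\sqrt n .
\]
So the first assertion holds with
\[
\Theta_j=\sup|M^\circ-\sigma W^{(j)}|+\Theta'+Cn^{-1/4}(1+\sup|\tilde M|).
\]
Given $\mathcal H_j$, this variable tends to zero in probability, uniformly. By (\ref{expM}), each of its exponential moments is bounded for large $n$. The second assertion follows by uniform integrability.
\end{proof}

\section{Convergence of the Risk-sensitive Values}

We now pass controls from one model to the other.

\begin{theorem}\label{transfer}
Assume (A1) and (A2), and consider a tame system. For each $\epsilon>0$ there are $n_\epsilon$ and $C_\epsilon$ such that the following holds for $n\ge n_\epsilon$ and all initial states $z$ and $x$. For every policy $u$ there is an admissible control $v$, and for every admissible control $v$ there is a policy $u$, such that
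\begin{equation}\label{match}
|J^u_n(w,z)-J^v(w,x)|\le\epsilon T+C_\epsilon|z-x|
\end{equation}
for all $T\ge1$ and all weights $w$ which vanish after time $T$.
\end{theorem}

\begin{proof}
It suffices to consider integers $T$. In both directions we join the paths $W^{(j)}$ of Lemma \ref{block} into one process $W$. It is a Wiener process for the filtration
\[
\mathcal F_t=\mathcal H_j\vee\sigma(W_s:s\le t),\qquad t_j\le t<t_{j+1}.
\]
We shall construct $(X,v)$ and a bounded adapted process $h$. Let $\tilde W=W+\int_0^\cdot h\,dt$, and let $\tilde P$ have the density
\[
\mathcal L=\exp\Big(-\int_0^Th_t\cdot dW_t-\frac12\int_0^T\|h_t\|^2dt\Big).
\]
Under $\tilde P$ the process $\tilde W$ is a Wiener process on $[0,T]$. We write
\[
f_t=b(Z_t,u_t)+\sat(Z_t-X_t)\quad(t\ge0),\qquad f_t=0\quad(t<0).
\]

\emph{Step 1: from the network to the diffusion.} Let a policy $u$ be given, with $\vartheta_0$ as its randomization. Let $v$ be constant on $[0,\delta)$ and $v_t=u_{t-\delta}$ afterwards. Define, block by block,
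\[
X=\Gamma\Big(x+\int_0^\cdot f_{t-\delta}\,dt+\sigma W\Big),\qquad \sigma h_t=f_{t-\delta}-b(X_t,v_t).
\]
These processes are $(\mathcal F_t)$-adapted, and $(X,v)$ satisfies (\ref{state}) with $\tilde W$ in place of $W$. The laws of $(X,v,\tilde W)$ on $[0,T]$ under $\tilde P$ are consistent in $T$. By Kolmogorov's theorem they define one admissible control.

\emph{Step 2: from the diffusion to the network.} Let an admissible control $(X^*,v^*,W^*)$ be given. Let $\Pi_j$ be a regular conditional law of $(X^*,v^*)$ on block $j$, given $(X^*,v^*,W^*)$ on $[0,t_j]$ and the increments of $W^*$ on block $j$. Take $u$ constant on $[0,\delta)$ and $h=0$ on $[0,2\delta)$. Afterwards set
\[
u_t=v_{t-\delta},\qquad \sigma h_t=f_{t-\delta}-b(X_{t-2\delta},v_{t-2\delta}).
\]

Suppose everything is constructed up to time $t_j$ and is $\mathcal H_j$-measurable. Then $u$ and $h$ are known on block $j$. Run the system on this block, and obtain $W$, and hence $\tilde W$, from Lemma \ref{block}. Use the remaining coordinate of $\vartheta_{j+1}$ to draw $(X,v)$ on block $j$ from $\Pi_j$, evaluated at the past of $(X,v,\tilde W)$ and the new increments of $\tilde W$. This recursion defines a policy $u$.

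Under $\tilde P$, the increments of $\tilde W$ on block $j$ form a Wiener process independent of $\mathcal H_j$. The coordinate used for the drawing is still uniform and independent of both. By induction, $(X,v,\tilde W)$ has under $\tilde P$ the law of $(X^*,v^*,W^*)$ on $[0,T]$. In particular (\ref{state}) holds with $\tilde W$ almost surely, under $\tilde P$ and hence under $P$.

\emph{Step 3: the diffusion follows the network.} In both constructions $X=\Gamma\psi'$, where $\psi'-\sigma W$ has a derivative bounded by $C$ and
\[
\Big|\psi'_t-x-\int_0^tf_s\,ds-\sigma W_t\Big|\le C\delta\qquad\mbox{for all }t\ge0 .
\]
By (\ref{Z}), Lemma \ref{track} applies with an error $e$ which differs from $M-\sigma W$ by at most $C\delta$. Set
\[
\mathcal D=\int_0^T\big(|Z_t-X_t|\wedge1\big)\,dt+\int_\delta^T|X_t-X_{t-\delta}|\,dt .
\]
Lemmas \ref{track} and \ref{block}, together with (\ref{osc}), give
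\[
\mathcal D\le|z-x|+C\Big(\delta T+\sum_{j<T/\delta}\Theta_j+\frac{G_T}{\sqrt n}+\delta\sum_{j<T/\delta}\osc_{[t_j,t_{j+1}]}W\Big).
\]
We separate the three random terms by H\"older's inequality. For the first we condition successively and use Lemma \ref{block}. For the second we use Lemma \ref{overtime}. The third is a sum of independent terms, and $E\exp(K\delta\osc_{[0,\delta]}W)\le1+C_K\delta^{3/2}$. Hence, for fixed $K$ and $\delta$,
\begin{equation}\label{shadow}
\ln Ee^{K\mathcal D}\le K|z-x|+\big(C_K\sqrt\delta+o(1)\big)T .
\end{equation}

\emph{Step 4: comparison of the costs.} Let
\[
F=\theta\int_0^Tw(t)r(Z_t,u_t)\,dt,\qquad F'=\theta\int_0^Tw(t)r(X_t,v_t)\,dt ,
\]
so that $\theta J^u_n(w,z)=\ln Ee^F$ and $\theta J^v(w,x)=\ln\tilde Ee^{F'}$. By (A2), for every $\kappa>0$,
\[
|r(y,u)-r(y',u)|+|b(y,u)-b(y',u)|\le\kappa+C_\kappa\big(|y-y'|\wedge1\big).
\]
One of $u,v$ is the other delayed by $\delta$, and $\int_0^\infty|w(t+\delta)-w(t)|dt\le\delta$. For $t\ge2\delta$, the two values of $b$ which occur in $\sigma h_t$ have the same control argument. Since $h$ is bounded, it follows that
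\begin{equation}\label{small}
|F-F'|+\int_0^T\|h_t\|^2dt\le C(\delta+\kappa T)+C_\kappa\mathcal D .
\end{equation}

Let $q\ge2$ and $|s|\le q$. Then $\mathcal L^s$ is the product of $\exp\big((s^2-s/2)\int_0^T\|h\|^2dt\big)$ and the square root of an exponential martingale. By the Cauchy--Schwarz inequality,
\[
E\big[\mathcal L^se^{q|F-F'|}\big]\le\Xi^{1/2},\qquad \Xi:=E\exp\Big(2q|F-F'|+3q^2\int_0^T\|h_t\|^2dt\Big).
\]
Apply (\ref{holder}) to each of the identities
\[
Ee^F=\tilde E\big[e^{F'}\,\mathcal L^{-1}e^{F-F'}\big],\qquad \tilde Ee^{F'}=E\big[e^F\,\mathcal Le^{F'-F}\big],
\]
and use the last bound with $s=1-q$ and $s=q$. We get
\[
\theta\,|J^u_n(w,z)-J^v(w,x)|\le\frac{2\theta\|r\|_\infty T}q+\frac{\ln\Xi}{2q}.
\]
By (\ref{shadow}) and (\ref{small}), the right side is at most
\[
\Big(\frac Cq+Cq\kappa+C_{q,\kappa}\sqrt\delta+o(1)\Big)T+C_{q,\kappa}|z-x| .
\]
Choosing $q$, $\kappa$, $\delta$ and $n_\epsilon$ in this order proves (\ref{match}).
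\end{proof}

\begin{theorem}\label{main}
Assume (A1)--(A4). Then
\[
\lim_{n\to\infty}\ \sup_{z,x}|\beta_n(z)-\beta(x)|=0 .
\]
Moreover, if $|z_n-x_n|\to0$, then
\[
\sup_{T\ge1}\frac1T|V_{n,T}(z_n)-V_T(x_n)|\to0,\qquad \sup_{0<\alpha\le1}\alpha\,|\phi_{n,\alpha}(z_n)-\phi_\alpha(x_n)|\to0 .
\]
\end{theorem}

\begin{proof}
Apply Theorem \ref{transfer} to (S1). The matched pair $u,v$ does not depend on $T$, so $|\rho^u_n(z)-\rho^v(x)|\le\epsilon$. Taking infima in both directions gives the first assertion. The second follows from (\ref{match}) in the same way.

For the third, cut the weight $e^{-\alpha t}$ at $T=l/\alpha$, where $l\ge1$. This changes each cost by at most $\|r\|_\infty e^{-l}/\alpha$. So for $n\ge n_\epsilon$,
\[
\alpha\,|\phi_{n,\alpha}(z_n)-\phi_\alpha(x_n)|\le2\|r\|_\infty e^{-l}+\epsilon l+C_\epsilon|z_n-x_n| .
\]
Let $n\to\infty$, then $\epsilon\to0$, and then $l\to\infty$.
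\end{proof}

\section{Asymptotic Optimality of Stationary Markov Controls}

The policy constructed in Theorem \ref{transfer} is randomized and depends on the past. In this section we show that a stationary Markov control can instead be applied to the queue lengths themselves. Since $Z$ lives on a lattice and the control is only measurable, it has to be averaged first.

We use relaxed controls, as in \cite{GKP}. Thus $U$ is the space of probability measures on a compact metric space, and $g_c(x,u)$ and $r(x,u)$ are integrals of bounded functions with respect to $u$. For a stationary Markov control $v$ and $\kappa>0$, set
\[
v_\kappa(x)=\int_{[0,1]^d}v(x+\kappa y)\,dy .
\]
We also write $v_\kappa$ for the policy $u_t=v_\kappa(Z_{t-})$.

\begin{lemma}\label{mollify}
Assume (A1) and (A2). Then $\limsup_{\kappa\to0}\rho^{v_\kappa}(x)\le\rho^v(x)$.
\end{lemma}

\begin{proof}
Put $v_0=v$, $b_\kappa(x)=b(x,v_\kappa(x))$ and $r_\kappa(x)=r(x,v_\kappa(x))$. By (A2), the difference between $b_\kappa$ and $\int_{[0,1]^d}b_0(\cdot+\kappa y)dy$ tends to zero uniformly on $\overline D$. Outside $\overline D$, extend $b_0$ by zero and $b_\kappa$ by this average. Do the same for $r$. Since translations are continuous in $L^1$,
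\begin{equation}\label{weak}
\sup_x\Big|\int\varphi(y)\,(b_\kappa-b_0)(x+y)\,dy\Big|\to0\qquad(\kappa\to0),
\end{equation}
uniformly for $\varphi$ in a compact subset of $L^1(\mathbb R^d)$. The same holds for $r_\kappa-r_0$.

Fix $q\ge2$ and a small $s>0$ with $1/s$ an integer. In this proof constants may depend on $q$. Let $E^0_x$ refer to $X=\Gamma(x+\sigma W)$, and set
\[
A_\kappa=\int_0^s\sigma^{-1}b_\kappa(X_t)\cdot dW_t,\qquad
\mathcal E_\kappa=\exp\Big(A_\kappa+\int_0^s\big(\theta r_\kappa-\tfrac12\|\sigma^{-1}b_\kappa\|^2\big)(X_t)\,dt\Big).
\]
Let $k_\kappa(x,y)=E^0_x[\mathcal E_\kappa\,|\,X_s=y]$. Let $p(x,y)$ be defined like $k_0$, but with $\theta=0$. Thus $p$ is the density of the step $s$ transition kernel under $v$ with respect to the driftless one, and $|\ln(k_0/p)|\le\theta\|r\|_\infty s$.

We claim that for small $s$, and all $\kappa$ small enough depending on $s$,
\begin{equation}\label{onestep}
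m(x):=E^0_x\big[p\,(k_\kappa/k_0)^{2q}\big]\le1+Cs^{3/2}+Cs\,1_{\{\min_ix_i\le s^{1/4}\}} ,
\end{equation}
where the densities are evaluated at $(x,X_s)$.

The coefficients are bounded. So in every $L^l$ with $l<\infty$, the densities and their reciprocals are bounded, $A_\kappa=O(\sqrt s)$, and $\mathcal E_\kappa=1+A_\kappa+O(s)$. Also
\[
E^0_xk_\kappa=1+\theta E^0_x\int_0^sr_\kappa(X_t)\,dt+O(s^{3/2}).
\]
Use the inequality $(1+y)^{2q}\le1+2qy+C(y^2+|y|^{2q})$ with $y=(k_\kappa-k_0)/k_0$, and recall that $p/k_0=1+O(s)$. This gives
\[
m(x)\le1+Cs^{3/2}+C\Big|E^0_x\int_0^s(r_\kappa-r_0)(X_t)\,dt\Big|+C\big\|E^0_x[A_\kappa-A_0\,|\,X_s]\big\|^2_{L^{4q}} .
\]
The last two terms are always $O(s)$, which proves (\ref{onestep}) near the boundary.

If $\min_ix_i>s^{1/4}$, then $X=x+\sigma W$ on $[0,s]$ outside an event of probability at most $Ce^{-1/(C\sqrt s)}$. Consider first the free process $x+\sigma W$. For it the term with $r$ tends to zero as $\kappa\to0$, by (\ref{weak}). For a Borel function $|\chi|\le1$, put $\Phi(t,y)=E\chi(x+\sigma y+\sigma W_{s-t})$. For the free process, It\^o's isometry gives
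\[
E\big[(A_\kappa-A_0)\chi(x+\sigma W_s)\big]=\int_0^sE\big[\sigma^{-1}(b_\kappa-b_0)(x+\sigma W_t)\cdot\nabla\Phi(t,W_t)\big]\,dt .
\]
Here $|\nabla\Phi|\le C(s-t)^{-1/2}$ and $|\nabla^2\Phi|\le C(s-t)^{-1}$. So for $0<t<s$ the products of $\nabla\Phi(t,\cdot)$ with the density of $W_t$ lie in a compact subset of $L^1$. By (\ref{weak}) and dominated convergence, the right side tends to zero uniformly in $x$ and $\chi$.

Return now to the reflected process. For small $\kappa$, the term with $r$ and the $L^1$ norm of $E^0_x[A_\kappa-A_0\,|\,X_s]$ are at most $Ce^{-1/(C\sqrt s)}$. Interpolation with the bounded $L^{8q}$ norm gives a bound of the same form in $L^{4q}$. This proves (\ref{onestep}).

Let $T$ be an integer. In the products below, $j$ runs over $0\le j<T/s$ and the densities are evaluated at $(X_{js},X_{(j+1)s})$. By Girsanov's theorem and the Markov property,
\[
e^{\theta J^{v_\kappa}(1_{[0,T]},x)}=E^v_x\Big[\prod\frac{k_0}p\ \prod\frac{k_\kappa}{k_0}\Big],\qquad e^{\theta J^{v}(1_{[0,T]},x)}=E^v_x\Big[\prod\frac{k_0}p\Big].
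\]
Under $v$, the product of the factors $(k_\kappa/k_0)^{2q}/m(X_{js})$ has mean one. Therefore
\[
E^v_x\Big[\prod(k_\kappa/k_0)^q\Big]\le\Big(E^v_x\prod m(X_{js})\Big)^{1/2}.
\]

For an integer $k$, let $O_k\in[0,1]$ be $s$ times the number of $js\in[k,k+1)$ with $\min_iX^i_{js}\le s^{1/4}$. After such a time, $\min_iX^i\le2s^{1/4}$ holds during the next step with conditional probability at least $1/2$. So Lemma \ref{layer} gives $E^v_x[O_k|\mathcal F_k]\le Cs^{1/4}$, and hence $E^v_x[e^{KO_k}|\mathcal F_k]\le1+C_Ks^{1/4}$ for each $K$. With (\ref{onestep}) we get $\ln E^v_x\prod m(X_{js})\le Cs^{1/4}T$.

Now (\ref{holder}), with $e^F=\prod(k_0/p)$, yields
\[
\limsup_{\kappa\to0}\rho^{v_\kappa}(x)\le\rho^v(x)+2\|r\|_\infty/q+C_qs^{1/4}.
\]
Let $s\to0$ and then $q\to\infty$.
\end{proof}

\begin{theorem}
Assume (A1)--(A4), with relaxed controls. Suppose a stationary Markov control $v$ satisfies $\rho^v(x)=\beta(x)$ for some $x$. Then there are $\kappa_n\to0$ such that
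\[
\lim_{n\to\infty}\ \sup_z\big(\rho_n^{v_{\kappa_n}}(z)-\beta_n(z)\big)=0 .
\]
\end{theorem}

\begin{proof}
For fixed $\kappa$, the map $v_\kappa$ is Lipschitz in total variation. So $g_c(x,v_\kappa(x))$ and $r(x,v_\kappa(x))$ are bounded and uniformly continuous. Apply Theorem \ref{main} to these data, with a control set consisting of one point. It gives $\rho^{v_\kappa}_n(z)\to\rho^{v_\kappa}(x)$ uniformly in $z$. The result follows from Lemma \ref{mollify}, the uniform convergence of $\beta_n(z)$ to $\beta(x)$, and a diagonal choice of $\kappa_n$.
\end{proof}

\section{Near Monotone Cost and the Moment Conditions}

One half of Theorem \ref{main} needs only finite variances. For nondecreasing costs, the other half needs nothing more from the arrivals.

\begin{theorem}\label{monotone}
Assume (A1) and (A2).

(i) We have $\beta_n(z)\ge\beta(x)-o(1)$, uniformly in $z$ and $x$.

(ii) Suppose also that (A3) holds, that the $g_c$ do not depend on $x$, and that $r$ is nondecreasing in each coordinate of $x$. Then $\sup_{z,x}|\beta_n(z)-\beta(x)|\to0$.
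\end{theorem}

\begin{proof}
(i) A policy for (S1) is also a policy for (S2). If clock $c$ has $\nu^c$ events up to time $T$, then the evolution on $[0,T]$ involves only its first $\nu^c+1$ lifetimes. On the corresponding stopped $\sigma$-field, the law of (S2) therefore has a density with respect to that of (S1) which is at most
\[
H=\exp\Big(\gamma_n\sum_c\big(N^c(2n\lambda_cT)+1\big)\Big),\qquad \gamma_n=-\min_c\ln P(\xi^c_1\le\ell_n).
\]
By (\ref{ell}), $n\gamma_n\to0$. So (\ref{renewal}) gives $\ln EH^q\le o(1)T$ for fixed $q$ and all $T\ge1$. By (\ref{holder}), the ergodic cost of the policy in (S2) exceeds its cost in (S1) by at most $2\|r\|_\infty/q+o(1)$. Since (S2) is tame, Theorem \ref{transfer} shows that the cost in (S2) is at least $\beta(x)-o(1)$. As $q$ is arbitrary, (i) follows.

(ii) The system (S3) is tame. By Theorem \ref{transfer}, it has a policy whose ergodic cost is at most $\beta(x)+o(1)$. Phantoms never delay a real customer, and the speeds do not depend on the state. So the real customers in (S3) evolve exactly as in the original network under the same control. The controller of that network can simulate the phantoms by including their stacks in the randomization. This gives a policy with the same control process and with queues no longer than those of (S3). Since $r$ is nondecreasing, $\beta_n(z)\le\beta(x)+o(1)$. Together with (i), this proves (ii).
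\end{proof}

\begin{theorem}\label{sharp}
Assume (A1) and (A2). Fix $x\in\overline D$ and any initial states $z_n$.

(i) If (A3) fails, then $\beta_n(z_n)\ge r_\infty$ for every $n$. In particular, $\beta_n(z_n)$ does not converge to $\beta(x)$ for any near monotone cost.

(ii) Suppose that the $g_c$ do not depend on $x$, and that $r$ is near monotone and nondecreasing in each coordinate of $x$. Then $\beta_n(z_n)\to\beta(x)$ if and only if (A3) holds.

(iii) If (A4) fails, there is a bounded Lipschitz cost $r(x)$ for which $\liminf_n\beta_n(z_n)>\beta(x)$.
\end{theorem}

\begin{proof}
Let $c_0$ be a clock whose lifetimes have no exponential moment. Fix $n$ and a policy $u$. The events $A_T=\{\xi^{c_0}_1>2n\lambda_{c_0}T\}$ satisfy $\limsup_{T\to\infty}T^{-1}\ln P(A_T)=0$.

Let $(Z',u')$ be the evolution obtained by setting $\xi^{c_0}_1=\infty$. It is independent of $A_T$, and on $A_T$ it agrees with $(Z,u)$ up to time $T$. By Jensen's inequality,
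\[
J^u_n(1_{[0,T]},z_n)\ge\frac1\theta\ln P(A_T)+E\int_0^Tr(Z'_t,u'_t)\,dt .
\]
Hence, by Fatou's lemma,
\begin{equation}\label{frozen}
\rho^u_n(z_n)\ge E\Big[\liminf_{T\to\infty}\frac1T\int_0^Tr(Z'_t,u'_t)\,dt\Big].
\end{equation}

(i) Let $c_0$ be a service clock. We show that $|Z'_t|\to\infty$ almost surely. Work on the event where the strong law of large numbers holds for all stacks, and suppose that $Z'$ is bounded along a sequence of times tending to infinity. Along a subsequence, the number of events of each clock $c$ per unit time has a finite limit $f_c$, and $\sum_cf_cm_c=0$. For the arrival clocks, $f_c\ge n\lambda_c/2$.

The equation $\sum_cf_cm_c=0$ says that the vector of service frequencies is $R^{-1}$ applied to the vector of arrival frequencies. By (A1) the $\lambda_c$ satisfy the same relation. The matrix $R^{-1}$ has nonnegative entries, so $f_c\ge n\lambda_c/2$ for the service clocks as well. This contradicts $f_{c_0}=0$. Now (\ref{frozen}) gives $\rho^u_n(z_n)\ge r_\infty$, and (i) follows from (\ref{nm}).

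(ii) This follows from (i) and Theorem \ref{monotone}(ii).

(iii) Let $c_0$ be the arrival clock of station $i$, and write $\mu_l$ for the constant $\lambda_c$ of the service clock of station $l$. In the evolution $Z'$, the long run rate of arrivals at station $i$ is at most
\[
\sum_lp_{li}(n\mu_l+C\sqrt n)\le n(\mu_i-\lambda_{c_0})+C\sqrt n ,
\]
by (A1). While the station is busy, its service clock runs at a speed of at least $n\mu_i-C\sqrt n$. By the strong law, the long run fraction of time during which it is empty is therefore at least $\lambda_{c_0}/\mu_i-C/\sqrt n$.

Take $r(x)=(1-x_i/\kappa)^+$. By (\ref{frozen}), $\liminf_n\beta_n(z_n)\ge\lambda_{c_0}/\mu_i$ for every $\kappa>0$. On the other hand, Lemma \ref{layer} gives
\[
E\big[e^{\theta\int_k^{k+1}r(X_t)dt}\,\big|\,\mathcal F_k\big]\le1+C\kappa ,
\]
with $C$ independent of $\kappa$. Thus $\beta(x)\le C\kappa$, and it remains to take $\kappa$ small.
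\end{proof}

\begin{remark}
Let $r(x,u)=r_1(x)+r_2(u)$, where $r_1(x)\to\sup r_1$ as $|x|\to\infty$. If (A3) fails, Theorem \ref{sharp}(i) gives $\beta_n=\sup r_1+\min r_2$ for every $n$, and a constant control minimizing $r_2$ is optimal. This happens, for example, as soon as one service time is lognormal. The diffusion model depends on the service times only through two moments and cannot detect it.
\end{remark}

\end{document}
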